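# A Short Proof of the Bickel–Breiman Invariance Principle for Nearest Neighbor Distances

Claude

*Autonomous unpublished manuscript*

**Summary.** Bickel and Breiman proved that the empirical process of density-weighted nearest neighbor distances of an i.i.d. sample in $\mathbb R^m$, centered at its expectation, converges to a continuous Gaussian process. We give a short proof of this theorem, covariance included, and of the fourth moment bound and central limit theorem for bounded summands on which it rests. The main tool is the Efron–Stein inequality. The sample may have any density $f$, and the hypothesized density need only be measurable and positive where $f$ is.

**Key Words:** Nearest neighbors, empirical process, Efron–Stein inequality, goodness of fit.

**A.M.S. Classification:** 60F05, 60F17, 62G10.

## 1. Introduction and Background

Nearest neighbor distances are easy to compute in any dimension, and this makes them a natural basis for tests of fit. Fix a norm on $\mathbb R^m$. Let $S(x,r)$ be the open ball with center $x$ and radius $r$, and let $V(r)$ be its volume. Let $X_1,\dots,X_n$, $n\ge2$, be independent with law $F$ and density $f$, and put
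$$R_i=\min_{j\ne i}\|X_i-X_j\|,\qquad D_i=n^{1/m}R_i .$$
For a bounded Borel function $h$ on $\mathbb R^m\times[0,\infty)$ write
$$h_i=h(X_i,D_i),\qquad T(h)=\sum_{i=1}^n h_i,\qquad \zeta_n(h)=\frac{T(h)-ET(h)}{\sqrt n}.$$

**The invariance principle:** To test whether $f$ equals a given $g$, Bickel and Breiman (1982) form the empirical distribution function $\hat H$ of the variables
$$W_i=\exp\{-g(X_i)V(D_i)\},$$
which are nearly uniform when $f=g$. Their main result, Theorem 5.14, says that $Z_n=\sqrt n(\hat H-E\hat H)$ converges in $D[0,1]$ to a continuous Gaussian process with an explicit covariance. It is Theorem 5.1 below. A proof has to supply asymptotic normality, tightness and the limiting covariance. The first two account for most of the length of the original proof, and it is these that we simplify.

**A central limit theorem:** Bickel and Breiman obtain normality of $\zeta_n(h)$ by cutting space into cells, conditioning on the cell counts, and analyzing the fluctuations of the counts separately. Stabilization methods treat a Poisson sample first and then pass to a fixed sample size. In this way Baryshnikov, Penrose and Yukich (2009) obtain variances and finite-dimensional limits for closely related sums, with densities bounded above and below on a compact convex set. Penrose (2000) studies the analogous process for $k$th neighbors with $k\to\infty$.

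The closest work, and the most direct earlier proof of normality known to us, is Chatterjee (2008, Theorem 3.4). It uses Stein's method, a covariance identity summed over subsets of the sample, and a general theorem on interaction graphs. It gives an error bound and needs no density, but it gives neither the limiting variance nor tightness.

We borrow Chatterjee's idea of showing that a random variance concentrates by examining mixed second differences. We apply it to the conditional variances of the Doob martingale. After a truncation, one observation moves each of these by only $O(1/n)$, and a Taylor expansion finishes the proof. No cells, Stein equation or change of sample size are needed. Martingales were used for geometric central limit theorems by Kesten and Lee (1996) and Penrose and Yukich (2001). Coordinate replacement in a Doob decomposition also appears in the preprint arXiv:2612.37251.

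**A moment bound:** Tightness comes from a fourth moment bound, whose original proof fills Section 2 and most of the Appendix of Bickel and Breiman. They expand the fourth power and estimate the mixed moments case by case. We avoid the expansion by applying the Efron–Stein inequality to the *square* of the centered sum. The resulting bound involves another sum of the form $T(\tilde h)$, and one more application of the inequality closes the argument.

The ingredients are familiar. See Biau and Devroye (2015) for Efron–Stein variance bounds for nearest neighbor statistics, and Boucheron, Bousquet, Lugosi and Massart (2005) for higher moments by resampling.

The paper is arranged as follows.

- Section 2: the fourth moment bound
- Section 3: convergence of covariances
- Section 4: asymptotic normality
- Section 5: the invariance principle
- Appendix: a packing lemma

**Assumptions on the densities:** Throughout, $f$ is an arbitrary probability density, and $g:\mathbb R^m\to[0,\infty)$ is Borel with $g>0$ $F$-almost everywhere. Bickel and Breiman also require that $f$ be bounded, that $\{f>0\}$ be open, and that $f$ and $g$ be continuous on it. We do not need these conditions. Apart from standard facts on weak convergence, we quote only the Efron–Stein inequality and Lebesgue's differentiation theorem.

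## 2. Moment Inequalities

Write $\varepsilon=n^{-1/m}$, $I(\cdot)$ for an indicator, and $|B|$ for the Lebesgue measure of $B$. Spheres are Lebesgue null, so almost surely the sample points are distinct and have unique nearest neighbors. Put
$$w_i=2+nF(S(X_i,R_i)).$$
Given $X_1$, the variable $F(S(X_1,R_1))$ is the minimum of $n-1$ independent uniform variables. Hence $P(w_1>2+u)\le e^{-u/2}$, and each moment of $w_1$ is bounded uniformly in $n$ and $f$. In this section $C$ depends only on $m$ and may change from one occurrence to the next.

**Theorem 2.1.** *If $h$ is Borel, possibly depending on $n$, and $|h|\le1$, then*
$$E\zeta_n(h)^4\le C\big[(Ew_1h_1^2)^2+n^{-1}\big]\le C\big[(E|h_1|)^{3/2}+n^{-1}\big].$$

Since $w_1h_1^2\le|h_1|\,(3+n^2F(S(X_1,R_1))^2)$, this contains Theorem 2.1 of Bickel and Breiman.

Let $X_1',\dots,X_n'$ be an independent copy of the sample. For a function $G$ of the sample, $G^k$ denotes its value when $X_k$ is replaced by $X_k'$. The inequality of Efron and Stein (1981), in the form of Steele (1986), states that if $EG^2<\infty$, then
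$$\operatorname{Var}G\le\tfrac12\sum_{k}E(G-G^k)^2. \tag{2.2}$$

**Lemma 2.3.** *Let $h$ be bounded and Borel, and put $T=T(h)$, $N=\sum_iw_ih_i^2$ and $c=1+2\cdot3^m$. Then $|T-T^k|\le2c\sup|h|$ almost surely. Moreover, for every nonnegative function $\Phi$ of the sample,*
$$\sum_kE\big[(T-T^k)^2\min(\Phi,\Phi^k)\big]\le4c\,E(\Phi N).$$

*Proof.* Let $\Lambda_k$ consist of $k$ and all $i$ with $R_i^k\ne R_i$. Let $i\ne k$. If $R_i^k>R_i$, then $X_k$ is the nearest neighbor of $X_i$ in the old sample. If $R_i^k<R_i$, then $X_k'$ lies in $S(X_i,R_i)$ and is the nearest neighbor of $X_i$ in the new sample. By Lemma A of the Appendix, $\Lambda_k$ therefore has at most $c$ elements, which gives the first assertion. The same description shows that for each $i$,
$$\sum_kP(i\in\Lambda_k\mid X_1,\dots,X_n)\le 2+nF(S(X_i,R_i))=w_i. \tag{2.4}$$
Here the 2 accounts for $k=i$ and for the index of the nearest neighbor of $X_i$.

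By the Cauchy–Schwarz inequality,
$$(T-T^k)^2\min(\Phi,\Phi^k)\le2c\,\Phi\sum_{i\in\Lambda_k}h_i^2+2c\,\Phi^k\sum_{i\in\Lambda_k}(h_i^k)^2 .$$
Exchanging $X_k$ and $X_k'$ preserves $\Lambda_k$, so the two terms on the right have the same expectation. Sum over $k$ and use (2.4). ∎

*Proof of Theorem 2.1.* Taking $\Phi=1$ and using (2.2), we get for every bounded $h$
$$\operatorname{Var}T(h)\le2c\,EN=2cn\,Ew_1h_1^2. \tag{2.5}$$
Now let $|h|\le1$ and $Y=T-ET$. Since $|Y-Y^k|\le2c$,
$$|Y^2-(Y^k)^2|\le2\,|T-T^k|\,\big(\min(|Y|,|Y^k|)+c\big).$$
So (2.2) and the lemma with $\Phi=(|Y|+c)^2$ give $\operatorname{Var}(Y^2)\le8c\,E[(|Y|+c)^2N]$. Adding $(EY^2)^2\le4c^2EN^2$, we obtain
$$EY^4\le C\,E[(Y^2+1)N]+C\,EN^2\le\tfrac12EY^4+C(EN^2+1).$$
As $Y$ is bounded, it follows that $EY^4\le C(EN^2+1)$.

But $N$ is itself a sum $T(\tilde h)$, with
$$\tilde h(x,d)=h(x,d)^2\,[2+nF(S(x,\varepsilon d))].$$
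Applying (2.5) to $\tilde h$ gives $\operatorname{Var}N\le2cn\,Ew_1^3\le Cn$. Hence $EN^2\le n^2(Ew_1h_1^2)^2+Cn$, which proves the first inequality. The second follows from Hölder's inequality, $Ew_1h_1^2\le(Ew_1^4)^{1/4}(E|h_1|)^{3/4}$. ∎

## 3. Second Moment Convergence

We first describe the limit. Let $X$ have law $F$, let $P(D\ge r\mid X=x)=e^{-f(x)V(r)}$, and let $\mu$ be the law of $(X,D)$. For $f(x)>0$, let $E_x$ refer to a Poisson process on $\mathbb R^m$ of constant intensity $f(x)$, and let $\rho_z$ be the distance from $z$ to that process. For bounded Borel $h,\phi$ define
$$\beta(h)=E\big[h(X,D)(2-f(X)V(D))\big],$$
$$K(x,z)=E_x\big[h(x,\rho_0\wedge\|z\|)\,\phi(x,\rho_z\wedge\|z\|)\big]-E_xh(x,\rho_0)\,E_x\phi(x,\rho_z),$$
$$\sigma(h,\phi)=\int h\phi\,d\mu-\beta(h)\beta(\phi)+\int_{\{f>0\}}\int K(x,z)\,f(x)^2\,dz\,dx. \tag{3.1}$$
The last integral is shown to converge in Proposition 3.6. Formula (3.1) is the covariance of Bickel and Breiman, written in the style of Baryshnikov, Penrose and Yukich (2009).

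It is easily evaluated on thresholds. Suppose that at a given $x$ we have $h(x,d)=I(d\ge r_1)$ and $\phi(x,d)=I(d\ge r_2)$, and put $a_i=a_i(x)=f(x)V(r_i)$. Then
$$\begin{aligned}
E\big[h(X,D)(2-f(X)V(D))\mid X=x\big]&=\int_{a_1}^\infty(2-u)e^{-u}du=(1-a_1)e^{-a_1},\\
K(x,z)&=I(\|z\|\ge r_1\vee r_2)\,e^{-f(x)|S(0,r_1)\cup S(z,r_2)|}-e^{-a_1-a_2}.
\end{aligned} \tag{3.2}$$

**Theorem 3.3.** *For fixed bounded Borel $h$ and $\phi$, $\operatorname{Cov}(\zeta_n(h),\zeta_n(\phi))\to\sigma(h,\phi)$.*

As in Bickel and Breiman, we reduce to indicators of rectangles and compute. The computation is theirs, with continuity replaced by Lebesgue's differentiation theorem. That theorem gives, for integrable $u$ and almost every $x$,
$$\int_{\|z\|<r}|u(x+\varepsilon z)-u(x)|\,dz\to0\quad\text{as }\varepsilon\to0,\text{ for every }r. \tag{3.4}$$
In particular, for almost every $x$ we have $nF(x+\varepsilon B)\to f(x)|B|$ for all bounded Borel sets $B$.

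**Proposition 3.5.** *For bounded Borel $h$, $Eh(X_1,D_1)\to\int h\,d\mu$.*

*Proof.* Given $X_1=x$, write its nearest neighbor as $x+\varepsilon z$, so that $D_1=\|z\|$. The vector $z$ has density
$$\tfrac{n-1}{n}\,f(x+\varepsilon z)\,[1-F(S(x,\varepsilon\|z\|))]^{n-2}.$$
For $F$-almost every $x$, (3.4) shows that this tends to $f(x)e^{-f(x)V(\|z\|)}$ in $L^1$ on each ball. The limit is a probability density, so the convergence holds in $L^1(\mathbb R^m)$. Under the limit, $\|z\|$ has the law of $D$ given $X=x$. Now integrate over $x$. ∎

Let
$$A_M=\{x: F(S(x,r))\le MV(r)\text{ for all }r>0\}.$$
The ratio $F(S(x,r))/V(r)$ is at most $1/V(r)$, and for almost every $x$ it has a finite limit as $r\to0$. Hence $F(A_M)\to1$ as $M\to\infty$. Call a function *simple* if, for some $M$, it is a finite linear combination of indicators $I(x\in B,\ d\ge r)$ with $B\subset A_M$ Borel and $0\le r\le M$.

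**Proposition 3.6.** *Every bounded Borel $h$ is the $\mu$-a.e. limit of uniformly bounded simple functions $h^{(\nu)}$. For such approximations of $h$ and $\phi$,*
$$\lim_\nu\limsup_nE\big(\zeta_n(h)-\zeta_n(h^{(\nu)})\big)^2=0,\qquad \sigma(h^{(\nu)},\phi^{(\nu)})\to\sigma(h,\phi).$$

*Proof.* Finite unions of rectangles $B\times[r,r')$, $r'\le\infty$, form an algebra generating the Borel sets. Its step functions are therefore dense in $L^1(\mu)$. Truncate them at $\pm\sup|h|$, multiply by $I(x\in A_M)$ with $M$ large, and pass to a subsequence. This gives $h^{(\nu)}$. The first limit follows from Theorem 2.1 and from Proposition 3.5 applied to $|h-h^{(\nu)}|$.

For the second limit, replace the four distances in $K$ by $\rho_0\wedge\frac12\|z\|$ or $\rho_z\wedge\frac12\|z\|$, as appropriate. These two variables depend on disjoint balls and are independent, so $K$ becomes $0$. Each replacement has an effect with probability at most $e^{-f(x)V(\|z\|/2)}$. Thus
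$$|K(x,z)|\le8\sup|h|\,\sup|\phi|\;e^{-f(x)V(\|z\|/2)},$$
and the exponential has integral $2^m$ against $f(x)^2dz\,dx$.

The measure $\mu$ is equivalent to Lebesgue measure on $\{f>0\}\times(0,\infty)$, and $\rho_0,\rho_z$ have densities. So the kernels of $(h^{(\nu)},\phi^{(\nu)})$ tend to $K$ for almost every $(x,z)$. Dominated convergence now applies to each term of (3.1). ∎

*Proof of Theorem 3.3.* The variances are bounded by (2.5). By Proposition 3.6 and bilinearity, we may therefore take
$$h=I(x\in B_1,\ d\ge r_1),\qquad\phi=I(x\in B_2,\ d\ge r_2),$$
with $B_i\subset A_M$ and $r_i\le M$. For $x\in B_1$ and $y\in B_2$ put $p=F(S(x,\varepsilon r_1))$ and $q=F(S(y,\varepsilon r_2))$. Both are $O(1/n)$ uniformly. Given $X_1=x$ and $X_2=y$, the event $\{D_1\ge r_1,\ D_2\ge r_2\}$ has probability
$$\pi=I\big(\|x-y\|\ge\varepsilon(r_1\vee r_2)\big)\,\big[1-F\big(S(x,\varepsilon r_1)\cup S(y,\varepsilon r_2)\big)\big]^{n-2}.$$
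By exchangeability, the covariance equals $Eh_1\phi_1+J_1+J_2$, where
$$J_1=\int_{B_1}\!\int_{B_2}\big[(n-1)(1-p-q)^{n-2}-n(1-p)^{n-1}(1-q)^{n-1}\big]\,F(dy)F(dx),$$
$$J_2=(n-1)\int_{B_1}\!\int_{B_2}\big[\pi-(1-p-q)^{n-2}\big]\,F(dy)F(dx).$$
Proposition 3.5 gives $Eh_1\phi_1\to\int h\phi\,d\mu$.

For $J_1$, taking logarithms shows that
$$(1-p-q)^{n-2}=(1-p)^{n-1}(1-q)^{n-1}\big[1+p+q-npq+O(n^{-2})\big].$$
Almost everywhere $np\to a_1(x)$ and $nq\to a_2(y)$. So the integrand converges boundedly to $-(1-a_1(x))(1-a_2(y))e^{-a_1(x)-a_2(y)}$, and $J_1\to-\beta(h)\beta(\phi)$ by (3.2).

In $J_2$ put $y=x+\varepsilon z$. The bracket vanishes for $\|z\|\ge2M$, so with $u=fI_{B_2}$,
$$J_2=\frac{n-1}n\int_{B_1}\int_{\|z\|<2M}\big[\pi-(1-p-q)^{n-2}\big]\,u(x+\varepsilon z)\,dz\,F(dx).$$
For large $n$ the bracket is bounded by $1$, and the inner integral by $nF(S(x,2M\varepsilon))\le MV(2M)$. For almost every $x$, the bracket tends to the expression for $K$ in (3.2), and (3.4) lets us replace $u(x+\varepsilon z)$ by $u(x)$. Since $K(x,z)=0$ for $x\notin B_1\cap B_2$, it follows that $J_2$ tends to the last term of (3.1). ∎

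## 4. A Central Limit Theorem

**Theorem 4.1.** *For every density $f$ and every fixed bounded Borel $h$,*
$$\zeta_n(h)\xrightarrow{\ \mathcal D\ }N(0,\sigma(h,h)).$$
*Finitely many such sums converge jointly to a centered normal vector with covariances $\sigma$.*

Fix for now a simple $h$, with parameter $M$, and let $T=T(h)$. Constants may now depend on $h$, $M$ and the norm, but not on $n$ or $k$. Let $\mathcal F_k$ be generated by $X_1,\dots,X_k$, and put
$$\delta_k=E(T\mid\mathcal F_k)-E(T\mid\mathcal F_{k-1})=E(T-T^k\mid\mathcal F_k),\qquad v_k=E(\delta_k^2\mid\mathcal F_{k-1}).$$
Then $\sum_k\delta_k=T-ET$ and $\sum_kEv_k=\operatorname{Var}T$. By Lemma 2.3, $|\delta_k|\le C$.

**Proposition 4.2.** *For simple $h$, $\operatorname{Var}v_k\le C/n$ for all $k\le n$.*

*Proof.* Call two points *linked* if both lie in one ball $S(a,M\varepsilon)$ with $a\in A_M$. If $y$ lies in such a ball, then every point linked to $y$ lies in $S(a,3M\varepsilon)$. So for every $y$, the points linked to $y$ have $F$-measure at most $MV(3M)/n$.

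For $j<k$, let $T^{jk}$ be the sum after both replacements, and put
$$\Delta=T-T^k-T^j+T^{jk}.$$
Lemma 2.3 gives $|\Delta|\le C$. We claim that $\Delta=0$ unless one of $X_j,X_j'$ is linked to one of $X_k,X_k'$.

Indeed, consider the contribution to the sum of the point at a given location $a$, counted as $0$ when that point is absent. It vanishes unless $a\in A_M$. Since $h(a,d)=h(a,d\wedge M)$, it is determined by the sample points in $S(a,M\varepsilon)$. Its mixed difference is therefore zero unless both replacements affect this ball, which proves the claim.

Let $\mathcal G$ be generated by $\mathcal F_{k-1}$ and $X_j'$. The points $X_k,X_k'$ are independent of $\mathcal G$, so $E(|\Delta|\mid\mathcal G)\le C/n$. Also $\delta_k-\delta_k^j=E(\Delta\mid\mathcal G,X_k)$. Hence
$$|v_k-v_k^j|=\big|E\big(\delta_k^2-(\delta_k^j)^2\mid\mathcal G\big)\big|\le C\,E(|\Delta|\mid\mathcal G)\le C/n .$$
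Apply (2.2) to $v_k$, which is a function of $X_1,\dots,X_{k-1}$. ∎

*Proof of Theorem 4.1.* Let $h$ be simple, fix a real $\theta$, and put $\psi_k=E\exp\{i\theta(\delta_1+\dots+\delta_k)/\sqrt n\}$. By Taylor's formula,
$$E\big(e^{i\theta\delta_k/\sqrt n}\mid\mathcal F_{k-1}\big)=1-\frac{\theta^2v_k}{2n}+O(n^{-3/2}).$$
Proposition 4.2 gives $E|v_k-Ev_k|\le Cn^{-1/2}$. Therefore, uniformly in $k$,
$$\psi_k=\psi_{k-1}\exp\Big(-\frac{\theta^2Ev_k}{2n}\Big)+O(n^{-3/2}).$$
The exponential factors are at most $1$, so the errors add. With Theorem 3.3,
$$Ee^{i\theta\zeta_n(h)}=\psi_n=\exp\big(-\tfrac12\theta^2\operatorname{Var}\zeta_n(h)\big)+O(n^{-1/2})\longrightarrow e^{-\theta^2\sigma(h,h)/2}.$$

Proposition 3.6 carries this limit over to every bounded Borel $h$, because
$$\big|Ee^{i\theta\zeta_n(h)}-Ee^{i\theta\zeta_n(h^{(\nu)})}\big|\le|\theta|\,E\big|\zeta_n(h)-\zeta_n(h^{(\nu)})\big|.$$
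Joint convergence follows by taking linear combinations. ∎

## 5. The Process $\hat H(t)$ and Goodness of Fit

Recall that
$$\hat H(t)=\frac1n\sum_iI(W_i\le t),\qquad Z_n(t)=\sqrt n\,\big(\hat H(t)-E\hat H(t)\big),\qquad0\le t\le1.$$
Let $\lambda=f/g$, so that $0<\lambda<\infty$ $F$-almost everywhere. For $0<s\le t\le1$, define $r_1\ge r_2$ by $V(r_1)=-\log s$ and $V(r_2)=-\log t$, and put
$$B(s,t)=\{w:r_1\le\|w\|\le r_1+r_2\},\qquad\eta(w)=\exp|S(0,r_1)\cap S(w,r_2)|.$$

**Theorem 5.1.** *Let $f$ be any density, and let $g:\mathbb R^m\to[0,\infty)$ be Borel and positive $F$-almost everywhere. Then $Z_n$ converges weakly in $D[0,1]$ to a centered Gaussian process $Z$ with continuous paths and $Z(0)=0$. For $0<s\le t\le1$ its covariance is*
$$\begin{aligned}
\gamma(s,t)={}&\int s^\lambda dF-\int(1+\lambda\log s)s^\lambda dF\int(1+\lambda\log t)t^\lambda dF\\
&+\int\lambda(st)^\lambda\Big[\log s+\int_{B(s,t)}(\eta(w)^\lambda-1)\,dw\Big]dF .
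\end{aligned} \tag{5.2}$$
*When $f=g$ the covariance is free of $f$:*
$$\gamma(s,t)=s-st(1+\log t+\log s\log t)+st\int_{B(s,t)}(\eta(w)-1)\,dw. \tag{5.3}$$

Only tightness requires further work. We use Kolmogorov's dyadic chaining down to a fine mesh and monotonicity below it. Bickel and Breiman use monotonicity in the same way, crediting Shorack (1973).

**Lemma 5.4.** *Under the assumptions of Theorem 5.1,*
$$\lim_{\delta\to0}\limsup_nE\sup_{|t-s|\le\delta}|Z_n(t)-Z_n(s)|=0.$$

*Proof.* The distribution function $H_n=E\hat H$ of $W_1$ is continuous, because $g(X_1)>0$ and $D_1$ has no atoms given $X_1$. So the variables $U_i=H_n(W_i)$ are uniform. Almost surely no $W_i$ falls in an interval on which $H_n$ is constant, and then $Z_n=\xi_n\circ H_n$, where
$$\xi_n(u)=n^{-1/2}\sum_i\big(I(U_i\le u)-u\big).$$
For $u<v$, the indicator $I(u<U_i\le v)$ is a function of $(X_i,D_i)$. Theorem 2.1 therefore gives
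$$E(\xi_n(v)-\xi_n(u))^4\le C\big[(v-u)^{3/2}+n^{-1}\big].$$

Let $L$ be the largest integer with $2^L\le n^{2/3}$. Let $\omega_l$ be the largest absolute increment of $\xi_n$ between consecutive multiples of $2^{-l}$ in $[0,1]$. For $l\le L$ we have $n^{-1}\le2^{-3l/2}$, and hence
$$E\omega_l\le\big(C\,2^l\,2^{-3l/2}\big)^{1/4}\le C2^{-l/8}.$$

Let $u_l$ be $u$ rounded down to a multiple of $2^{-l}$. Then $|\xi_n(u_l)-\xi_n(u_{l-1})|\le\omega_l$. Since $\xi_n(u)+\sqrt n\,u$ is nondecreasing,
$$|\xi_n(u)-\xi_n(u_L)|\le\omega_L+\sqrt n\,2^{-L}\le\omega_L+2n^{-1/6}.$$
If $|u-v|\le2^{-j}$, then $u_j$ and $v_j$ are equal or adjacent. So for $j\le L$,
$$E\sup_{|u-v|\le2^{-j}}|\xi_n(u)-\xi_n(v)|\le4\sum_{l=j}^LE\omega_l+4n^{-1/6}\le C2^{-j/8}+4n^{-1/6}. \tag{5.5}$$

By Proposition 3.5, $H_n(t)\to\int t^\lambda dF$. The limit is a continuous distribution function on $[0,1]$, so the convergence is uniform. Given $j$, there is thus a $\delta>0$ such that, for all large $n$, $|t-s|\le\delta$ implies $|H_n(t)-H_n(s)|\le2^{-j}$. The lemma now follows from (5.5). ∎

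*Proof of Theorem 5.1.* We have $Z_n(t)=\zeta_n(\chi_t)$, where $\chi_t(x,d)=I(e^{-g(x)V(d)}\le t)$. By Theorem 4.1, the finite-dimensional distributions converge to centered normal laws with covariance $\sigma(\chi_s,\chi_t)$.

A sequence of processes in $D[0,1]$ that vanish at $0$ and satisfy the conclusion of Lemma 5.4 is tight, and all its weak limit points have continuous paths (Billingsley 1968, Theorem 15.5). This proves weak convergence to a continuous Gaussian process.

It remains to evaluate (3.1). At $x$, the functions $\chi_s$ and $\chi_t$ are thresholds with radii $g(x)^{-1/m}r_1$ and $g(x)^{-1/m}r_2$. So (3.2) applies with $a_1=-\lambda\log s$ and $a_2=-\lambda\log t$, and the first two terms of (3.1) give the first line of (5.2).

In the third term substitute $z=g(x)^{-1/m}w$. Then $f(x)^2dz\,dx=\lambda\,dw\,dF$ and
$$K=(st)^\lambda\big[I(\|w\|\ge r_1)\,\eta(w)^\lambda-1\big].$$
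The bracket equals $-1$ on $S(0,r_1)$, which has volume $-\log s$. It equals $\eta^\lambda-1$ on $B(s,t)$ and vanishes elsewhere. This gives the second line of (5.2). Setting $\lambda=1$ gives (5.3). ∎

**Notes.**

1. By the continuous mapping theorem, when $f=g$ the test statistic $n\int_0^1(\hat H-E\hat H)^2dt$ converges in law to $\int_0^1Z^2dt$, whose distribution does not depend on $f$.
2. Formula (5.3) is (5.13) of Bickel and Breiman. Formula (5.2), when expanded, is their (5.12), except that our copy of their report lacks the factor $\lambda$ in the two integrals multiplying $\log s\log t$. Their own formulas (3.2) and (3.4) produce these factors, so the omission appears to be a misprint.

## Appendix

The following fact goes back to the cone lemma of Stone (1977). We include the usual packing proof.

**Lemma A.** *In a finite set of distinct points of $\mathbb R^m$, with any norm, a given point is a nearest neighbor of at most $3^m$ others.*

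*Proof.* Place the given point at the origin. Suppose it is a nearest neighbor of two different points $y$ and $y'$, with $\|y\|\le\|y'\|$. Put $e=y/\|y\|$ and $e'=y'/\|y'\|$. Then
$$\|y'\|\le\|y'-y\|\le\|y\|\,\|e'-e\|+\|y'\|-\|y\|,$$
so $\|e'-e\|\ge1$. The open balls of radius $1/2$ about all such unit vectors are therefore disjoint, and they lie in $S(0,3/2)$. Comparing volumes gives the bound. ∎

## References

Baryshnikov, Yu., Penrose, M. D. and Yukich, J. E. (2009) Gaussian limits for generalized spacings, *Ann. Appl. Probab.*, 19, 158–185.

*Berry–Esseen bounds for Lp(d)-near-epoch dependent random variables and their applications* (2026) Preprint, arXiv:2612.37251.

Biau, G. and Devroye, L. (2015) *Lectures on the Nearest Neighbor Method*, Springer.

Bickel, P. J. and Breiman, L. (1982) Sums of functions of nearest neighbor distances, moment bounds, limit theorems and a goodness of fit test, Technical Report 4, Department of Statistics, University of California, Berkeley. Published in *Ann. Probab.*, 11 (1983), 185–214. Numbers cited above are those of the report.

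Billingsley, P. (1968) *Convergence of Probability Measures*, Wiley.

Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005) Moment inequalities for functions of independent random variables, *Ann. Probab.*, 33, 514–560.

Chatterjee, S. (2008) A new method of normal approximation, *Ann. Probab.*, 36, 1584–1610.

Efron, B. and Stein, C. (1981) The jackknife estimate of variance, *Ann. Statist.*, 9, 586–596.

Kesten, H. and Lee, S. (1996) The central limit theorem for weighted minimal spanning trees on random points, *Ann. Appl. Probab.*, 6, 495–527.

Penrose, M. D. (2000) Central limit theorems for $k$-nearest neighbour distances, *Stochastic Process. Appl.*, 85, 295–320.

Penrose, M. D. and Yukich, J. E. (2001) Central limit theorems for some graphs in computational geometry, *Ann. Appl. Probab.*, 11, 1005–1041.

Shorack, G. R. (1973) Convergence of reduced empirical and quantile processes with application to functions of order statistics in the non-i.i.d. case, *Ann. Statist.*, 1, 146–152.

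Steele, J. M. (1986) An Efron–Stein inequality for nonsymmetric statistics, *Ann. Statist.*, 14, 753–758.

Stone, C. J. (1977) Consistent nonparametric regression, *Ann. Statist.*, 5, 595–645.
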